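# The optimal bits per element for fixed-precision Hyper-Dimensional Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Datta and Rabaey proved that saturating and thresholding a normal hyper-vector preserves its cosine similarity with a query to within $\epsilon$, with probability $1-\delta$. Their bound calls for about $\log_2(\sqrt d/\epsilon^2)$ bits per element. This work finds the true error of thresholding up to a constant factor, and the optimal precision up to an additive constant. Let $L=\ln(1/\delta)$ and $K=\sqrt{L/d}/\epsilon$. For $K$ between an absolute constant and $d^{10}$, integer formats need $\log_2K+\frac12\log_2(L+\ln K)+O(1)$ bits. The best of all formats needs $\log_2K+\log_2\ln L+O(1)$ bits and is a tapered floating-point format. Element-wise rounding attains both bounds, and no encoder can beat them. Matching bounds are also proved for quantization after a random rotation. They show that the known $O(\log K)$ bit rate of such schemes cannot extend to all $\delta$.**

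***Index Terms*—hyper-dimensional computing, scalar quantization, cosine similarity, lower bounds, probability**

## I. Introduction

A Hyper-Dimensional Computing (HDC) classifier [1] stores one $d$-dimensional vector per class and compares queries with it by the cosine similarity $\mathrm{d_{cos}}$. The cost of this comparison grows with the number $M$ of bits per stored element. Datta and Rabaey [2] limit $M$ by saturating large elements and dividing by a constant. Their main theorem says that zeroing the elements below roughly $\sigma\epsilon^2/2$, where $\sigma$ is the standard deviation, changes $\mathrm{d_{cos}}$ by at most $\epsilon$ with probability $1-\delta$. This leads to $M\approx\log_2(\sqrt d/\epsilon^2)$.

Stronger bounds are known when both vectors first undergo a shared random rotation. Write
$$L=\ln(1/\delta),\qquad K=\frac{\sqrt{L/d}}{\epsilon}.$$
Extended RaBitQ [3] uses an integer grid with $\Theta(\log K)$ bits per element, the order of the lower bound of Alon and Klartag [4]. Ann, Lee and Oh [5] obtain the same order for EDEN and TurboQuant when $L/\epsilon\lesssim d$. These statements fix $M$ up to a constant *factor*, and hence the alphabet size up to a power.

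For mean squared error $K^{-2}$, classical theory gives order $K$ levels in general [6] and order $K\sqrt{\ln K}$ equally spaced levels [7]. Orlicz-norm distortion at high resolution is treated in [8]. The worst-case direction error of a scalar alphabet is studied in [9].

This work determines the alphabet size for the $(\epsilon,\delta)$ guarantee up to a constant factor, with and without rotation. Two observations explain why the answer differs from the classical one:

- An event of probability well above $\delta$ can make one element as large as a constant times $\sqrt L$. An integer format must reach that far while keeping a fine step.
- Such an event can also spread energy of order $L$ evenly over about $\ln L$ octaves. Any format must then resolve many of these octaves at once.

Vectors with equal energy at many scales are a familiar obstruction in worst-case problems (cf. [9]), and that idea is borrowed here. The new task is to produce the obstruction with sufficient probability, against every scale the encoder may choose, using a query independent of the data. The data model is that of [2].

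**Normality Assumption.** The class vector $X$ has independent $\mathcal N(0,\sigma^2)$ elements. ■

## II. Analysis

Throughout, $e^{-d/8}\le\delta\le0.01$, queries are unit vectors, and units are chosen so that $\sigma=1$. If $\epsilon\ge4\sqrt{L/d}$, the sign vector already meets the guarantee of [2], because both similarities are at most $\epsilon/2$ in magnitude with probability $1-\delta$. The case of interest is therefore large $K$.

**Thresholding.** The map $\tau_t$ sets each element of magnitude below $t$ to $0$. ■

Theorem 1 shows that the error of $\tau_t$ for the worst fixed query has order $\Psi(t)/\sqrt d$, where
$$\Psi(t)=\begin{cases}t^{3/2}/\sqrt\delta,& t\le\delta,\\[2pt] t\sqrt{L/\ln(1/t)},&\delta\le t\le1/2.\end{cases}$$
The bound in [2] is about $\sqrt{2t}$. For the parameters used there ($d=2048$, $\delta=0.01$, $t=0.3$), the explicit inequalities in the proof give $\epsilon<0.08$ in place of $0.8$.

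To ask for the optimal precision, fix a finite alphabet $A\subset\mathbb R$, which costs $M=\lceil\log_2|A|\rceil$ bits. An *integer* alphabet has the form $\{-n,\dots,n\}$. An *encoder* is any rule, possibly random, that produces a vector $Y\in A^d$ and one real scale $s$ without seeing the query. It need not act element-wise.

**Fixed-Query Guarantee.** The encoder receives $X$. For every unit $u$,
$$\Pr\big[\,|\mathrm{d_{cos}}(u,X)-s\,u\cdot Y|\le\epsilon\,\big]\ge1-\delta.\quad■$$

The guarantee of [2] is the case $s=1/\|Y\|$. The fixed-query upper bounds below use this scale, while the lower bounds allow any $s$.

**Rotated Guarantee.** The encoder receives $Rx$, where $R$ is a uniformly random orthogonal matrix. For all unit $x,v$,
$$\Pr\big[\,|v\cdot x-s\,(Rv)\cdot Y|\le\epsilon\,\big]\ge1-\delta.\quad■$$

Two transformations suffice. The first is that of [2], with new parameters. The fractional part lost in the division, which [2] neglects, is included in the analysis.

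**Saturation and Normalization.** Clip each element to $[-S,S]$, divide it by $h$, and round toward zero to an integer. ■

**Tapered Rounding.** Let $0<h\le1\le b$. Cut $[0,1]$ into $\lceil1/h\rceil$ equal parts. For each integer $j\ge0$ with $2^j\le b/h$, cut $[2^j,2^{j+1}]$ into $\lceil\min(1,b2^{-j})/h\rceil$ equal parts. The endpoints and their negatives form the alphabet $F(h,b)$. Round each element toward zero in this alphabet. ■

Thus $F(h,b)$ is a floating-point format up to magnitude $b$, and loses one mantissa bit per octave after that. Theorems 2 and 3 together give the main result, shown in Table I.

| Guarantee | Best integer alphabet | Best alphabet of any kind |
|---|---|---|
| Fixed query | $\Theta\big(K\sqrt{L+\ln K}\big)$ | $\Theta(K\ln L)$ |
| Rotated, $\epsilon\ge C_0L/d$ | $\Theta\big(K\sqrt{\ln K}\big)$ | $\Theta(K)$ |
| Rotated, $\epsilon\le c_0L/d$ | $\Theta\big(K\sqrt{L+\ln K}\big)$ | $\Theta\big(K+\frac{L}{\epsilon d}\ln d\big)$ |

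TABLE I. Smallest alphabet size for $K_0\le K\le d^{10}$. The constants $K_0,C_0,c_0$ and those hidden in $\Theta$ are absolute, so each entry fixes $M$ up to an additive constant.

The first row settles the precision problem of [2] in this range. For fixed $\delta$ and $\epsilon$ of order $1/\sqrt d$, it replaces about $\frac32\log_2d$ bits by a constant. Saturation and normalization is optimal among all integer encoders, up to a constant number of bits.

The second row recovers the classical orders [6], [7] in the regime of [5]. It is included to locate the transition.

The third row shows that this regime ends at $\epsilon\asymp L/d$. Below that point, a rotation saves an integer format only a constant number of bits. For example, take $\delta=e^{-d/8}$ and a small constant $\epsilon$. Then $K$ is constant, but integers need $\frac12\log_2d-O(1)$ bits and every alphabet needs $\log_2\ln d-O(1)$ bits. An $O(\log K)$ bound for schemes of this type, which include [3], therefore requires a restriction on $\delta$.

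The proof in [2] also covers queries that depend on $X$. Corollary 1 gives dimension-free bounds for such queries. It also shows that bipolar queries need only $O(K)$ symbols, without rotation, when $\epsilon\ge C_0L/d$.

## III. Conclusions

Preserving the similarity of a normal hyper-vector with a fixed query costs $\log_2K$ bits per element plus an overhead. Up to an additive constant, the overhead is $\frac12\log_2(L+\ln K)$ for integers and $\log_2\ln L$ for the best format.

The absolute constants are not optimized, and no hardware savings are claimed. Open questions include the sharp constants, the rotated guarantee in the window $c_0<\epsilon d/L<C_0$, and formats with several scales per vector.

## Appendix

Write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. Put $\hat X=X/\|X\|$ and $\mathrm{d_{cos}}(u,0)=0$. The standing assumptions give $4.6\le L\le d/8$ and $\ln(10/\delta)\le\frac32L$. For $g\sim\mathcal N(0,1)$ and $z\ge0$, shifting the variable of integration gives
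$$\Pr[|g|\ge z]=\mathbb E e^{-z|g|-z^2/2}\ge e^{-z-z^2/2},\qquad \mathbb E(|g|-z)_+^2\le e^{-z^2/2},\tag{1}$$
where the first inequality is Jensen's.

**Lemma 1 (Concentration).** Let $X\sim\mathcal N(0,I_d)$, let $u$ be a unit vector, and let $\lambda>0$. Each inequality in (a)–(d) fails with probability at most $\delta/10$.

(a) $\|X\|^2\ge d/3$, and $\|X\|^2\le4d$.

(b) $\sum_i\min(\lambda x_i^4,x_i^2)\le17\lambda d+6L$.

(c) $|\sum_iu_if(x_i)|\lesssim(\alpha+\beta)\sqrt L+\beta L\|u\|_\infty$, for a given odd $f$ with $|f(x)|\le\alpha(1+|x|)+\beta x^2$.

(d) $|u\cdot\hat X|\le\sqrt{2\ln(20/\delta)/d}$.

In the other direction:

(e) $\Pr[|x_1|\ge\sqrt L/25]\ge\delta^{1/16}$ and $\Pr[|u\cdot\hat X|\ge\sqrt{L/d}/50]\ge\delta^{1/8}$.

*Proof.* (a) The Chernoff bound for the tail of $\chi_d^2$ beyond $zd$ is $(ze^{1-z})^{d/2}$. At $z=1/3$ and $z=4$ it is below $e^{-3d/16}\le\delta/10$.

(b) Let $V=\frac14\min(\lambda g^4,g^2)$. Since $e^V\le1+Ve^V$,
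$$\mathbb Ee^V\le1+\tfrac\lambda4\mathbb E g^4e^{g^2/4}=1+3\sqrt2\lambda\le e^{17\lambda/4}.$$
Apply Markov's inequality to the product of $d$ independent copies of $e^V$.

(c) Split $f$ into two odd functions bounded by $\alpha(1+|x|)$ and $\beta x^2$. Both have mean zero. By the Hoeffding and Bernstein inequalities [10, Thms. 2.6.3 and 2.8.2], the two weighted sums have tails at most $2e^{-cz^2/\alpha^2}$ and $2e^{-c\min(z^2/\beta^2,\,z/(\beta\|u\|_\infty))}$.

(d) This is the standard spherical cap bound $\Pr[|u\cdot\hat X|>z]\le2e^{-dz^2/2}$, which holds in every dimension.

(e) The first claim follows from (1). By rotation invariance and (a), the second probability is at least $\delta^{1/16}-\delta/10\ge\delta^{1/8}$. ■

For $Y=X-W\ne0$, direct expansion gives
$$\mathrm{d_{cos}}(u,X)-\mathrm{d_{cos}}(u,Y)=\frac{u\cdot W+(u\cdot\hat X)(\|Y\|-\|X\|)}{\|Y\|}.\tag{2}$$

**Theorem 1 (Thresholding).** Let $0<t\le1/2$ and $\Delta_u=|\mathrm{d_{cos}}(u,X)-\mathrm{d_{cos}}(u,\tau_t(X))|$. Every unit $u$ satisfies $\Delta_u\lesssim\Psi(t)/\sqrt d$ with probability at least $1-\delta$. If $t\ge10\delta/d$, some unit $u$ satisfies $\Delta_u\gtrsim\Psi(t)/\sqrt d$ with probability greater than $\delta$.

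(Some condition on $t$ is needed: for $t\le\delta/d$, no element changes with probability at least $1-\delta$.)

*Proof.* Put $Y=\tau_t(X)$, $W=X-Y$ and $\ell=\ln(1/t)$. Each $w_i$ is symmetric. For $k\ge1$,
$$\mathbb Ew_i^{2k}\le t^{2k}e^{-\ell}\le t^{2k}k!/\ell^k.$$
Since $(2k)!\ge2^k(k!)^2$, summing the exponential series gives $\mathbb Ee^{\lambda w_i}\le e^{\lambda^2t^2/(2\ell)}$. (This logarithmic gain for sparse variables is of the kind found in [11].) By the Chernoff and Chebyshev inequalities, each of
$$|u\cdot W|\le t\sqrt{2\ln(20/\delta)/\ell},\qquad|u\cdot W|\le\sqrt{10t^3/\delta}$$
fails with probability at most $\delta/10$. Together they give $|u\cdot W|\lesssim\Psi(t)$.

Next, $W\perp Y$ and $\|W\|^2\le t^2d$. When $\|X\|^2\ge d/3$, it follows that
$$\|Y\|^2\ge(\tfrac13-t^2)d\ge d/12,\qquad 0\le\|X\|-\|Y\|\le\|W\|^2/\|X\|\le t^2\sqrt{3d}.$$
By Lemma 1(d), the second term in the numerator of (2) is $\lesssim t^2\sqrt L\le\Psi(t)$ in magnitude. This proves the upper bound.

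For the lower bound, let $u$ equal $1/\sqrt m$ on its first $m$ elements and $0$ elsewhere. Note that $\Pr[t/2\le x_i<t]\ge0.175t\ge t^4$.

Suppose $L\ge8\ell$, and take $m=\lfloor L/(8\ell)\rfloor\le d$. With probability at least $t^{4m}-\delta/10\ge\sqrt\delta-\delta/10>\delta$, the first $m$ elements all lie in $[t/2,t)$ and $\|X\|\le2\sqrt d$. Then $u\cdot Y=0$, so $\Delta_u\ge t\sqrt m/(4\sqrt d)\gtrsim\Psi(t)/\sqrt d$.

Suppose $L<8\ell$, and take $m=\lceil10\delta/t\rceil\le d$. Then $\Psi(t)\le\sqrt8\,t\min(1,\sqrt{t/\delta})\lesssim t/\sqrt m$. With probability at least $1-e^{-3.5\delta}-\delta/10>2\delta$, we have $\|X\|\le2\sqrt d$ and $|x_i|\in[t/2,t)$ for some $i\le m$. Flipping the sign of the first such $x_i$ preserves $Y$ and changes $\mathrm{d_{cos}}(u,X)$ by at least $t/(2\sqrt{md})$. So at least one of the two equally likely signs gives $\Delta_u\ge t/(4\sqrt{md})$. ■

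**Lemma 2 (Tapered rounding).** The alphabet $F(h,b)$ has size $\lesssim\ln(2b)/h$. Its rounding map $q$ is odd, and
$$|x-q(x)|\le\min\big\{|x|,\ h\max(1,|x|,x^2/b)\big\}\quad\text{for all real }x.$$

*Proof.* Octave $j$ has at most $2\min(1,b2^{-j})/h$ parts, and summing over $j$ gives the size. Rounding toward zero has error at most $|x|$. The step is at most $h$ on $[0,1]$ and at most $h\max(2^j,4^j/b)$ in octave $j$. Beyond the last octave, $|x|>b/h$, so $|x|\le hx^2/b$. ■

**Theorem 2 (Sufficient precision).** There is an absolute constant $C_0$ such that the following hold for all $K\ge2$.

(a) The fixed-query guarantee is met, with $s=1/\|Y\|$, by saturation and normalization with $O(K\sqrt{L+\ln K})$ integers. It is also met by tapered rounding with $O(K\ln L)$ symbols.

(b) If $\epsilon\ge C_0L/d$, the rotated guarantee is met with $O(K\sqrt{\ln K})$ integers, or with $O(K)$ symbols.

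(c) If $\epsilon<C_0L/d$, it is met with $O(K\sqrt{L+\ln K})$ integers, or with $O(K+\frac L{\epsilon d}\ln d)$ symbols.

*Proof.* Put $h=1/(C_0K)$. The constants in the error bounds below do not depend on $C_0$, which is chosen large at the end. Integer outputs are multiplied by $h$ for the analysis, which does not change the estimates. Let $W=X-Y$. Each construction discards at most ten events of probability at most $\delta/10$.

(a) It suffices to prove
$$|u\cdot W|\lesssim h\sqrt L,\qquad\|W\|\lesssim h\sqrt d.\tag{3}$$
Indeed, for large $C_0$, Lemma 1(a) then gives $\|Y\|\gtrsim\sqrt d$. By (2) and Lemma 1(d), the error is $\lesssim h\sqrt{L/d}=\epsilon/C_0$.

For integers, take $S^2=2\ln(10/(\delta h^2))$. There are at most $2S/h+1$ levels, as required. Write $W=W'+W''$, where $W'$ is the rounding error and $W''$ the clipping error. Both are odd element-wise functions of $X$. Since $|w_i'|\le h$, Lemma 1(c) gives (3) for $W'$. By (1), $\mathbb E(w_i'')^2\le\delta h^2/10$. Markov's inequality applied to the squares gives $|u\cdot W''|\le h$ and $\|W''\|\le h\sqrt d$, each with failure probability at most $\delta/10$.

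For general alphabets, take $F(h,\sqrt L)$. Lemma 2 and Lemma 1(c), with $\alpha=h$ and $\beta=h/\sqrt L$, give the first half of (3). When $\|X\|^2\le4d$, we have $x_i^4=4d\min(x_i^4/(4d),x_i^2)$. Lemma 1(b) then gives $\sum_i x_i^4\le17d+24dL$. Hence
$$\|W\|^2\le h^2\Big(d+\|X\|^2+\sum_i x_i^4/L\Big)\lesssim h^2d.$$

For (b) and (c), multiply $Rx$ by an independent $\chi_d$ radius to obtain $X\sim\mathcal N(0,I_d)$. Round $X$ to $Y$ and take $s=1/(\hat X\cdot Y)$, the scale used in DRIVE [12] and RaBitQ [13]. Given $X$,
$$Rv=(v\cdot x)\hat X+\sqrt{1-(v\cdot x)^2}\,V,$$
with $V$ uniform on the unit sphere of $X^\perp$. The error is therefore at most $|V\cdot W|/(\|X\|-\|W\|)$ whenever $\|W\|<\|X\|$. The cap bound in dimension $d-1$ gives $|V\cdot W|\lesssim\|W\|\sqrt{L/d}$, except with probability $\delta/10$. So it suffices to prove $\|W\|\lesssim h\sqrt d$.

(b) Here $L\le h^2d$. With $F(h,1)$, Lemma 2 gives $w_i^2\le h^2+\min(h^2x_i^4,x_i^2)$. Lemma 1(b) then gives $\|W\|^2\le24h^2d$.

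For integers, take $S^2=4\ln(1/h)$. The norm $\|W''\|$ is the distance from $X$ to $[-S,S]^d$. It is a 1-Lipschitz function of $X$, with mean at most $h\sqrt d$ by (1). By Gaussian concentration, it exceeds its mean by $z$ with probability at most $e^{-z^2/2}$. Taking $z=\sqrt{3L}$ gives $\|W\|\le4h\sqrt d$.

(c) The integer construction of (a) already has $\|W\|\le2h\sqrt d$. For general alphabets, put $h'=h\sqrt{d/L}=\epsilon d/(C_0L)<1$. Round toward zero in $F(h,1)\cup F(h',2\sqrt d)$, which has the stated size. When $\|X\|\le2\sqrt d$, Lemma 2 gives
$$w_i^2\le h^2+h'^2\min\big((L/d)x_i^4,\ x_i^2\big).$$
By Lemma 1(b), $\|W\|^2\le h^2d+23h'^2L=24h^2d$. ■

**Corollary 1 (Dependent and bipolar queries).** Take $C_0$ large enough.

(a) Fix a unit $u$ and either transformation of Theorem 2(a). With probability at least $1-\delta$, all queries simultaneously have error at most $1/K$, and all unit queries of the form $\alpha\hat X+\beta u$ have error at most $|\alpha|/(2K^2)+|\beta|\epsilon$.

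(b) If $\epsilon\ge C_0L/d$, the $O(K)$ symbols of $F(h,1)$ meet the fixed-query guarantee for each $u\in\{\pm1/\sqrt d\}^d$.

*Proof.* (a) By (3), $\|\hat X-\hat Y\|\le2\|W\|/\|X\|\le1/K$. The first claim follows from Cauchy–Schwarz. The second follows from $\hat X\cdot(\hat X-\hat Y)=\frac12\|\hat X-\hat Y\|^2$.

(b) Lemma 1(c) with $\alpha=\beta=h$ gives $|u\cdot W|\lesssim h(\sqrt L+L/\sqrt d)\lesssim h\sqrt L$. The other half of (3) was proved in Theorem 2(b). ■

For the lower bounds, consider any encoder that meets either guarantee. In the rotated case, fix $x$ and obtain $X$ from $Rx$ as above. Put
$$\tilde s=s\|X\|,\qquad Z=X-\tilde sY,\qquad \Gamma=\begin{cases}2/K&\text{(fixed query)},\\100\epsilon d/L&\text{(rotated)}.\end{cases}$$

**Lemma 3 (Consequences of a guarantee).** Let $2\le K\le d^{10}$.

(a) If a random unit vector $U$, independent of $(X,Z)$, satisfies $\Pr[|U\cdot Z|\ge\gamma\sqrt L]\ge\sqrt\delta$, then $\gamma\le\Gamma$.

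(b) There is an absolute $c_1>0$ with the following property. For every fixed set $\mathcal C$ of at most $(c_1K)^d$ vectors, with probability at least $1-2\delta^{3/4}$,
$$Y\notin\mathcal C,\qquad\|X\|\le2\sqrt d,\qquad\|Z\|\le100\sqrt d/K.$$

*Proof.* The error on a query $U$ is $|U\cdot Z|/\|X\|$, and $\epsilon\sqrt d=\sqrt L/K$. Averaging the guarantee and using Lemma 1(a) gives
$$\Pr[|U\cdot Z|>2\sqrt L/K]\le1.1\delta.\tag{4}$$
In the fixed-query case, (4) holds for every independent unit $U$, which proves (a). In the rotated case it holds for a uniform independent $U$: choose $v$ uniformly and put $U=Rv$.

In both cases, (4) for uniform $U$ and Lemma 1(e) give
$$\Pr[\|Z\|>\rho]\le1.1\delta^{7/8}\le\delta^{3/4},\qquad\text{where }\rho=100\sqrt d/K=100\epsilon d/\sqrt L.\tag{5}$$
Since $|U\cdot Z|\le\|Z\|$ for every unit $U$, this proves (a) in the rotated case.

For (b), suppose that $Y\in\mathcal C$, $\|X\|\le2\sqrt d$ and $\|Z\|\le\rho$. Then $X$ is within $\rho$ of a multiple of $Y$ whose norm is at most $2\sqrt d$. So $X$ lies in one of at most $K|\mathcal C|$ fixed balls of radius $2\rho$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so each of these balls has Gaussian measure at most $(330/K)^d$. Their total measure is at most $d^{10}(330c_1)^d$, which is at most $\delta/10$ for small $c_1$. Combine this with (5) and Lemma 1(a). ■

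**Lemma 4 (Many octaves).** There are absolute constants $L_0,c_2>0$ such that the following holds when $L\ge L_0$ and $N=|A|\le d^{11}$. For every encoder, some random unit vector $U$, independent of $(X,Z)$, satisfies
$$\Pr\Big[U\cdot Z\ge c_2\sqrt L\,\min\Big(1,\frac{\ln L}N\Big)\Big]\ge\sqrt\delta.$$

*Proof.* Since $d\ge8L\ge8L_0$, both $L$ and $d$ may be assumed large. Let $J=\lfloor(\log_2L)/16\rfloor$. For $1\le j\le J$, put
$$a_j=2^j,\qquad I_j=[a_j,2a_j),\qquad p_j=e^{-3a_j^2},\qquad m_j=\Big\lfloor\frac L{16Ja_j^2}\Big\rfloor.$$
Then $a_j^2\le L^{1/8}$, $m_j\ge L^{3/4}$, $a_j^2m_j\ge L/(32J)$, and $m:=\sum_j m_j\le L/64$.

*Step 1: labels and the query.* The normal density is at least $p_j/a_j$ on $I_j$. So $X$ can be generated by first giving each index an independent label. Label $j\ge1$ has probability $p_j$ and makes $x_i$ uniform on $I_j$. Label $0$ carries the rest of the density. The encoder's output is then drawn from its conditional law given $X$. Let $G_j$ be the set of indices with label $j$.

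Independently of all this, choose uniformly random disjoint index sets $D_1,\dots,D_J$ of sizes $m_1,\dots,m_J$. Let $U_i=\pm1/\sqrt{Jm_j}$ on $D_j$, with independent fair signs, and let $U_i=0$ elsewhere. Then $\|U\|=1$. The event $H=\{D_j\subseteq G_j\text{ for all }j\}$ has probability
$$\prod_jp_j^{m_j}\ge e^{-3L/16}.$$
Condition on $H$ from now on. Given the labels as well, the $x_i$ with $i\in G_j$ are still independent and uniform on $I_j$. Each $D_j$ is then a uniform $m_j$-subset of $G_j$, independent of $(X,Z)$.

*Step 2: the sets $G_j$ are large.* We claim that with probability at least $3/4$, all $|G_j|\ge(\ln d)^{3/2}$. If $L\ge(\ln d)^2$, this is certain, because $|G_j|\ge m_j\ge L^{3/4}$. Otherwise, $|G_j|-m_j$ is binomial with mean
$$(d-m)p_j\ge\tfrac d2e^{-3(\ln d)^{1/4}}\ge\sqrt d.$$
By Chebyshev's inequality, it is below $\sqrt d/2$ with probability at most $4/\sqrt d$. A union bound over $J\le\ln d$ labels proves the claim.

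*Step 3: all scales at once.* Fix labels that satisfy Step 2. Put $k=\lceil2N/J\rceil$ and cut each $I_j$ into $Q=20k$ equal half-open cells. For a real $z$, mark each cell that meets $zA$, together with its neighbors and the two end cells of $I_j$. Points in unmarked cells are at distance at least $a_j/Q$ from $zA$. If $|zA\cap I_j|\le k$, then at most $3k+2\le Q/4$ cells are marked.

As $z$ varies, the marking of $I_j$ can change only when $z\alpha$ is a cell endpoint for some nonzero $\alpha\in A$. Hence there are at most $2N(Q+1)+1=d^{O(1)}$ markings. Fix one with at most $Q/4$ marked cells. By Hoeffding's inequality, those cells contain more than half of the points $x_i$, $i\in G_j$, with probability at most $e^{-|G_j|/8}\le e^{-(\ln d)^{3/2}/8}$. By a union bound, with probability at least $3/4$ this happens for no $j$ and no such marking.

The intervals $I_j$ are disjoint. So whatever $\tilde s$ the encoder chooses, at least $J/2$ values of $j$ satisfy $|\tilde sA\cap I_j|\le k$. Call $i\in G_j$ *far* if $|Z_i|\ge a_j/Q$. Steps 2 and 3 show that, with probability at least $1/2$ given $H$, there are at least $J/2$ sets $G_j$ in which at least half the indices are far.

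*Step 4: the query detects the error.* Fix such an outcome of the labels and $(X,Z)$. Let $f_j$ be the fraction of far indices in $D_j$, and let $f=\frac1J\sum_j f_j$. Then $0\le f\le1$ and $\mathbb Ef\ge1/4$, so $f\ge1/8$ with probability at least $1/8$. With further probability at least $2^{-m}$, the signs make every product $U_iZ_i$ nonnegative. In that case,
$$U\cdot Z\ge\sum_j\frac{f_jm_ja_j}{Q\sqrt{Jm_j}}\ge\frac fQ\sqrt{\frac L{32}}\gtrsim\sqrt L\,\min(1,J/N).$$
The overall probability is at least $e^{-3L/16}\cdot\frac1{16}\cdot2^{-L/64}\ge\sqrt\delta$. Since $J\gtrsim\ln L$, the lemma follows. ■

**Theorem 3 (Necessary precision).** There are absolute constants $K_0,c_0>0$ such that the following hold for $K_0\le K\le d^{10}$ and every encoder.

(a) Either guarantee requires $|A|\gtrsim K$. For integer alphabets it requires $|A|\gtrsim K\sqrt{\ln K}$.

(b) The fixed-query guarantee requires $|A|\gtrsim K\ln L$. For integer alphabets it requires $|A|\gtrsim K\sqrt{L+\ln K}$.

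(c) If $\epsilon\le c_0L/d$, the rotated guarantee requires $|A|\gtrsim K+\frac L{\epsilon d}\ln d$. For integer alphabets it requires $|A|\gtrsim K\sqrt{L+\ln K}$.

*Proof.* (a) Lemma 3(b) cannot hold for $\mathcal C=A^d$, so $|A|>c_1K$.

Now let $A=\{-n,\dots,n\}$ and $c_3=c_1/10$. Take $\mathcal C$ to be the integer vectors of norm at most $c_3K\sqrt d$. The unit cubes centered at them lie in a ball of radius $(c_3K+\frac12)\sqrt d$. Comparing volumes gives $|\mathcal C|\le(5(c_3K+\frac12))^d\le(c_1K)^d$ for large $K_0$.

On the event of Lemma 3(b), we have $\|\tilde sY\|\le3\sqrt d$ (as $K_0\ge100$) and $\|Y\|>c_3K\sqrt d$. Hence $|\tilde s|\le3/(c_3K)$. Put $B=3n/(c_3K)$. With probability at least $1-2\delta^{3/4}>0.9$,
$$|Z_i|\ge|x_i|-B\ \text{ for all }i,\qquad\|Z\|\le100\sqrt d/K.\tag{6}$$

Suppose $(B+1)^2\le(\ln K)/30$. By (1),
$$p:=\Pr[|g|\ge B+1]\ge K^{-1/20}\ge d^{-1/2}.$$
Since $dp\ge6$, Chebyshev's inequality shows that with probability at least $1/3$, at least $dp/2$ elements have $|x_i|\ge B+1$. This event intersects (6), so $K^{-1/20}/2\le10^4/K^2$. That is false for large $K_0$. Therefore $B\gtrsim\sqrt{\ln K}$, which means $n\gtrsim K\sqrt{\ln K}$.

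(b), (c) Choose $K_0$ and $c_0$ so that $\Gamma<\min(c_2,1/50)$ in both cases.

For integers, suppose $B\le\sqrt L/50$. By (6) and Lemma 1(e), $|Z_1|\ge\sqrt L/50$ with probability at least $\delta^{1/16}-2\delta^{3/4}\ge\sqrt\delta$. This contradicts Lemma 3(a) with $U=(1,0,\dots,0)$. So $n\gtrsim K\sqrt L$, and together with (a) this gives both integer bounds.

For general alphabets, we claim that $|A|\gtrsim(\ln L)/\Gamma$. Note that $1/\Gamma\le K$ in both cases, because $L/(\epsilon d)=K\sqrt{L/d}$. So the claim follows from (a) if $L<L_0$, and is immediate if $|A|>d^{11}$. Otherwise, Lemmas 3(a) and 4 give
$$c_2\min\big(1,(\ln L)/|A|\big)\le\Gamma<c_2,$$
which proves the claim, and with it (b).

In case (c), the claim reads $|A|\gtrsim\frac L{\epsilon d}\ln L$. Also, by (a),
$$\frac L{\epsilon d}\ln\frac dL=K\sqrt{L/d}\,\ln\frac dL\le K\lesssim|A|.$$
Adding these bounds gives (c). ■
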